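# Short Proofs for Unions and Anomalies in BC-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Stephan and Terwijn showed that confident behaviourally correct learning is closed under finite unions for functions, but not for languages presented by text. We give simpler proofs of both halves of this result, retaining all finite and ordinal bounds on semantic mind changes. For functions, closure itself takes a few lines, and the bounds come from counting the endpoints of certain intervals. The same count gives their optimal tradeoff between mind changes and anomalies. For languages, we exhibit two explicit classes whose learners read only the first datum.

**Keywords.** Inductive inference, semantic mind changes, confident learning, non-union theorems.

## 1 Introduction

In Gold's model [4], a learner reads longer and longer parts of an unknown object and must settle on one program for it. Behaviourally correct learning, due to Bārzdins [1] and Case and Smith [3], asks only that almost all programs put forward be correct. Jain, Stephan and Terwijn [5] measured such a learner by how often the meaning of its program changes. They called it confident if this happens finitely often on every input, whether or not the input is learned.

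The abstract of [5] singles out two results. The one we take as the main theorem concerns unions. For functions, the union of two confidently learnable classes is confidently learnable, and bounds on the number of hypotheses add up [5, Theorem 9, Corollary 10]. For languages, the union may be unlearnable even if each class needs only one mind change [5, Theorem 26]. The other result gives the exact price, in mind changes, of removing anomalies [5, Theorem 16]. We prove all these statements in full and assume no result of [5].

Section 3 treats functions. In [5], closure under unions is deduced from a characterization of confidence by ordinals and from the ordinal bound for unions. The proof of that bound uses an enumeration of "seeds", an equivalence relation on them and a nested case analysis. We prove closure directly. For the bounds we keep the idea, used in [5], of extending the data by iterated prediction, which goes back to Podnieks [6]. The new step is to charge each mind change to the end of an interval on which one of the given learners keeps its function and its number of errors. This replaces the equivalence classes and the case analysis.

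Section 4 obtains the tradeoff as the one-learner case of the same count. The inclusion in the tradeoff already has a short proof in [5], by delaying and patching. The gain there is only that it needs no construction of its own: one construction now serves for Theorems 5, 9 and 16 of [5].

Section 5 treats languages. The proof in [5], which adapts one of Terwijn [7], builds an infinite array of sets against each machine and then designs a learner that retraces this construction. Our classes are defined without reference to any learner, and the diagonalization builds a single set. Two ideas are kept from [5]: withholding an element that the learner has conjectured, and enlarging all outdated hypotheses to one common set. The use of the Recursion Theorem is in the style of [3].

## 2 Preliminaries and Notation

We fix an acceptable numbering $\varphi$. The set $W_e$ is the domain of $\varphi_e$, and $W_{e,s}$ is the finite part of it enumerated in $s$ steps. The string of the first $x$ values of $f$ is $f[x]$, and $\preceq$ is the prefix relation. An *error* of a partial function $\psi$ on $f$ is a $z$ where $\psi(z)$ is undefined or differs from $f(z)$. Errors on a string $\sigma$ are defined likewise, for $z<|\sigma|$.

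A *learner* is a recursive map $M$ from strings to $\mathbb N\cup\{?\}$, where ? occurs only before the first number is output. It $\mathrm{BC}^n$-*learns* $f$ if $\varphi_{M(f[x])}$ has at most $n$ errors on $f$ for almost all $x$. The superscript $0$ is omitted.

**Definition 1** The *blocks* of $M$ on a total function $f$ are the maximal intervals of positions $x$ on which $M(f[x])\ne\,?$ and the function $\varphi_{M(f[x])}$ stays the same. A passage from one block to the next is a *semantic mind change*.

(a) A class is in $\mathrm{BC}^n_m$ if some learner $\mathrm{BC}^n$-learns each member with at most $m$ semantic mind changes, that is, with at most $m+1$ blocks.

(b) $M$ is *confident* if it has finitely many blocks on every total function. ConfBC consists of the classes BC-learned by confident learners.

(c) For an ordinal $\mu$, $M$ *uses $\mu$ hypotheses* if the strings $\sigma$ with $M(\sigma)\neq\,?$ can be given ordinals $\mathrm{Ord}(\sigma)<\mu$ so that $\mathrm{Ord}(\sigma)>\mathrm{Ord}(\tau)$ whenever $\sigma\preceq\tau$ and $\varphi_{M(\sigma)}\ne\varphi_{M(\tau)}$. The assignment need not be effective. Such an $M$ is confident.

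The sum of $\mu$ and $\nu$ used in [5] is the largest type of a well-order that splits into two parts of types at most $\mu$ and $\nu$. This is the natural sum $\mu\oplus\nu$ (see [2]). It is commutative, strictly increasing in each argument, and satisfies $(\mu+1)\oplus\nu=(\mu\oplus\nu)+1$.

We use the familiar device of delaying. For a partial recursive function $g$ on strings, the learner $\widehat g$ takes the longest $\tau\preceq\sigma$ on which $g$ halts within $|\sigma|$ steps and outputs $\widehat g(\sigma)=g(\tau)$. If there is no such $\tau$, it outputs ?. Along any $f$ the chosen prefixes never get shorter, and their lengths tend to infinity if $g$ is defined on infinitely many prefixes of $f$.

## 3 Confidence

Closure under unions needs neither ordinals nor any alteration of the programs.

**Theorem 2** ([5, Corollary 10]) ConfBC *is closed under finite unions.*

**Proof.** Let $M_1,M_2$ be confident. Let $g(\sigma)$ be the first of the programs $M_1(\sigma),M_2(\sigma)$ that is found to have no errors on $\sigma$. Fix a total $f$.

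If $g$ is defined on only finitely many prefixes of $f$, then $\widehat g$ is eventually constant on $f$, and neither $M_i$ learns $f$. Suppose it is defined on infinitely many. The two learners conjecture only finitely many partial functions on $f$, and each of these other than $f$ has an error on all long prefixes of $f$. So for large $x$, $g(f[x])$ is a program for $f$ whenever it is defined, and $\widehat g$ BC-learns $f$.

Thus $\widehat g$ is confident and learns whatever $M_1$ or $M_2$ learns. □

This learner may alternate many times between two conjectures that both agree with the data. To get sharp bounds, we let the conjectured program anticipate these choices.

**Theorem 3** *Let $n\in\mathbb N$ and let $M_1,\dots,M_k$ be learners. There is a learner $N$ such that, for every total $f$ on which the $M_i$ have altogether a finite number $B$ of blocks,*

(a) *$N$ has at most $(n+1)B$ blocks on $f$;*

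(b) *if some $M_i$ $\mathrm{BC}^n$-learns $f$, then $N$ BC-learns $f$.*

**Proof.** Say that $M_i$ *fits* $\sigma$ if $M_i(\sigma)$ is a program with at most $n$ errors on $\sigma$. This is recursively enumerable, since it asks for at least $|\sigma|-n$ correct values. Let $g(\sigma)=M_i(\sigma)$ for the first $M_i$ found to fit $\sigma$, and let $P(\sigma)=\varphi_{g(\sigma)}(|\sigma|)$. Both $g$ and $P$ are partial recursive.

Let $H_\sigma$ be the partial function that starts with $\sigma$ and continues by $H_\sigma(z)=P(H_\sigma[z])$ for as long as this is defined. For $\sigma\preceq\tau$ the definition gives

$$H_\sigma=H_\tau\iff P(\tau[z])=\tau(z)\text{ for all }z\text{ with }|\sigma|\le z<|\tau|.\tag{1}$$

Let $h(\sigma)$ be a program for $H_\sigma$, computed from $\sigma$ and defined exactly when $g(\sigma)$ is. Put $N=\widehat h$.

Fix $f$. Cut each block of each $M_i$ immediately after every position at which the function of that block errs on $f$. The number of errors of this function on $f[x]$ is constant on each piece and rises by one from a piece to the next. Hence the positions $x$ of the block where $M_i$ fits $f[x]$ form at most $n+1$ whole pieces. Call these pieces *runs* of $M_i$. There are at most $(n+1)B$ runs in all, and $g(f[x])$ is defined exactly when $x$ lies in one. A finite run *ends* at its last element.

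*Claim. If $x$ lies in a run, $x\le y$, and no run ends in $[x,y)$, then $H_{f[x]}=H_{f[y]}$.*

Indeed, each $z\in[x,y)$ lies in the same run as $x$, so $g(f[z])$ is defined. It equals $M_j(f[z])$ for some $M_j$ with a run containing $z$. That run is not cut after $z$, so $P(f[z])=f(z)$. The claim follows from (1).

For $x$ in a run, let $c(x)$ be the number of runs that end before $x$. Then $c$ is nondecreasing and $c(x)<(n+1)B$. By the claim, $c(x)$ determines $H_{f[x]}$. This proves (a).

If $M_i$ $\mathrm{BC}^n$-learns $f$, the function of its last block has at most $n$ errors, so $M_i$ has an infinite run. For $x$ in this run and beyond all finite runs, the claim shows that $H_{f[x]}$ extends every $f[y]$ and thus equals $f$. This proves (b). □

**Theorem 4** ([5, Theorems 5 and 9])

(a) *Every class in $\mathrm{BC}_m$ has a BC-learner with at most $m+1$ blocks on every total function.*

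(b) *If $\mathcal C_1\in\mathrm{BC}_{m_1}$ and $\mathcal C_2\in\mathrm{BC}_{m_2}$, then $\mathcal C_1\cup\mathcal C_2\in\mathrm{BC}_{m_1+m_2+1}$.*

(c) *If $\mathcal C_1$ and $\mathcal C_2$ have BC-learners using $\mu_1$ and $\mu_2$ hypotheses, then $\mathcal C_1\cup\mathcal C_2$ has one using $\mu_1\oplus\mu_2$ hypotheses.*

**Proof.** We use Theorem 3 with $n=0$ throughout.

(a) Construct $N$ from a $\mathrm{BC}_m$-learner for the class. Then $N$ also $\mathrm{BC}_m$-learns the class. By (1), semantic equality of consecutive outputs of $N$ is recursively enumerable. Hence so is the set of $\sigma$ such that $N(\sigma)\neq\,?$ and $N$ makes at most $m$ semantic mind changes along $\sigma$. Restrict $N$ to this set and delay it. The resulting learner never exceeds $m$ semantic mind changes. It learns each $f$ in the class, because almost all prefixes of $f$ lie in the set.

(b) Apply Theorem 3 to the two learners provided by (a).

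(c) Construct $N$ from the given learners $M_1,M_2$. They are confident, so $N$ learns the union. Let $\ell_i(\sigma)<\mu_i$ be the ordinal that Definition 1(c) gives to the prefix of $\sigma$ at which the current block of $M_i$ began. Put

$$r_i(\sigma)=\begin{cases}\mu_i&\text{if }M_i(\sigma)=\,?,\\ \ell_i(\sigma)+1&\text{if }M_i\text{ fits }\sigma,\\ \ell_i(\sigma)&\text{otherwise.}\end{cases}$$

Within a block a fit can be lost but not regained, and each new block lowers $\ell_i$. So along any function, $r_i$ is at most $\mu_i$, never increases, and drops just after the end of each run of $M_i$.

If $N$ outputs $h(\tau)$ on input $\sigma$, with $\tau$ the prefix chosen by the delay, then some $M_i$ fits $\tau$. Thus $r_1(\tau)\oplus r_2(\tau)$ is a successor ordinal. Let $\mathrm{Ord}(\sigma)$ be its predecessor, which is below $\mu_1\oplus\mu_2$. If two outputs of $N$ along a function differ semantically, then by the claim some run ends at or after the earlier chosen prefix and before the later one. So Ord decreases, as required. □

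**Note 1** The counter in (c) is essentially that of [5]. After adding one, it splits into two summands that are monotone separately. This is why the behaviours of $M_1$ and $M_2$ never have to be compared.

## 4 Anomalous hypotheses

The upper bound below is a case of Theorem 3. The lower bounds use the standard way of forcing mind changes, as in [3,5].

**Theorem 5** ([5, Theorem 16]) *Let $n,m\in\mathbb N$ and $b=n(m+1)+m$. Then $\mathrm{BC}^n_m\subseteq\mathrm{BC}_b$. The number $b$ cannot be lowered, and if $n>0$ the inclusion is proper.*

**Proof.** Since $b+1=(n+1)(m+1)$, the inclusion is Theorem 3 with $k=1$.

Let $\mathcal Z$ consist of the $\{0,1\}$-valued functions with at most $b$ ones. Having seen $q$ ones, conjecture the function that keeps the first $(n+1)\lfloor q/(n+1)\rfloor$ of them and is zero elsewhere. On $\mathcal Z$ this makes at most $\lfloor b/(n+1)\rfloor=m$ changes and leaves at most $n$ errors. So $\mathcal Z\in\mathrm{BC}^n_m$.

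Now take any BC-learner for $\mathcal Z$. Present zeros until it conjectures the present string followed by zeros, and then present a one. Repeat until $b$ ones have been presented, and continue with zeros. Each wait ends, because the function awaited is in $\mathcal Z$. The learner thus conjectures $b+1$ different functions on one member of $\mathcal Z$. So $b$ cannot be lowered.

Finally, let $\mathcal Z'$ consist of the functions $x\mapsto f(0)+\dots+f(x)$ with $f\in\mathcal Z$. Conjecturing that the last value seen repeats forever shows that $\mathcal Z'\in\mathrm{BC}_b$. Against a $\mathrm{BC}^n$-learner for $\mathcal Z'$, use the same procedure with partial sums, each time awaiting a conjecture with at most $n$ errors. Any two of the $b+1$ functions awaited differ infinitely often, so no conjecture serves for two of them. This forces $b$ semantic mind changes. If $n>0$ then $b>m$, and so $\mathcal Z'\notin\mathrm{BC}^n_m$. □

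## 5 Grammar induction

**Definition 6** A *text* for $L\subseteq\mathbb N$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. A learner $M$ TxtBC-*learns* $L$ if, on every text $t$ for $L$, $W_{M(t[s])}=L$ for almost all $s$. Semantic mind changes, $\mathrm{TxtBC}_m$ and ConfTxtBC are defined as for functions, with texts and $W$ in place of total functions and $\varphi$. A class is in $\mathrm{ConfTxtBC}_m$ if it has a confident $\mathrm{TxtBC}_m$-learner.

Identify $\mathbb N\times\mathbb N$ with $\mathbb N$ by a recursive pairing $\langle\cdot,\cdot\rangle$. For finite $D$, let $D^+$ consist of $D$ and all numbers that exceed every element of $D$. Define

$$\mathcal C_0=\bigl\{\{e\}\times W_e: e\in\mathbb N\bigr\},\qquad \mathcal C_1=\bigl\{\{e\}\times W_e^+: W_e\text{ is finite}\bigr\}.$$

**Theorem 7** (Compare [5, Theorem 26]) *Both $\mathcal C_0$ and $\mathcal C_1$ are in $\mathrm{ConfTxtBC}_1$, while $\mathcal C_0\cup\mathcal C_1\notin\mathrm{TxtBC}$. So closure under finite unions fails for* ConfTxtBC *and for every $\mathrm{TxtBC}_m$ with $m\ge1$.*

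**Proof.** Both learners conjecture $\mathbb N$ until the first datum $\langle e,x\rangle$ appears. From then on, the learner for $\mathcal C_0$ conjectures $\{e\}\times W_e$. The learner for $\mathcal C_1$ conjectures, on inputs of length $s$,

$$V_{e,s}=\begin{cases}\{e\}\times W_{e,s}^+&\text{if }W_{e,s}=W_e,\\ \mathbb N&\text{otherwise.}\end{cases}$$

To enumerate $V_{e,s}$, list the first set, and list everything if an element of $W_e-W_{e,s}$ turns up. Once $W_{e,s}=W_e$ holds, it holds for all larger $s$. So each learner makes at most one semantic mind change on any text, and each learns its class.

Suppose that $M$ TxtBC-learns $\mathcal C_0\cup\mathcal C_1$. For finite $E$, let $G_e(E)$ be the set that $M$ conjectures after reading the pairs $\langle e,y\rangle$ with $y\in E$, in increasing order of $y$. Given $e$, start with $D_0=\{0\}$. When $D_j$ is defined, search for a finite initial segment $E_j\supseteq D_j$ of $D_j^+$ and a number $x_j>\max E_j$ such that $\langle e,x_j\rangle\in G_e(E_j)$. If these are found, put

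$$D_{j+1}=E_j\cup\{x_j+1\}.$$

This is effective in $e$. By the Recursion Theorem, fix $e$ such that $W_e$ is the union of those $D_j$ that get defined.

Every search succeeds. For if search $j$ did not, then $W_e=D_j$, and the infinite set $\{e\}\times D_j^+$ would be in $\mathcal C_1$. It would therefore equal $G_e(E)$ for all sufficiently long initial segments $E$ of $D_j^+$, and the search would succeed after all.

Each $D_j$ is a proper initial segment of the next. Hence the $E_j$ are arbitrarily long initial segments of $W_e$, and no $x_j$ is in $W_e$. But $\langle e,x_j\rangle\in G_e(E_j)$. So $M$ is wrong infinitely often on the text that lists $\{e\}\times W_e\in\mathcal C_0$ by increasing second coordinate, a contradiction. □

**Note 2** In [5] the second class contains the full columns $\{e\}\times\mathbb N$. The learner described there can pass from a column to a cofinite part of it and back, if the text postpones the first gap for long enough. Its bound of one mind change thus needs a small repair. The issue does not arise above, since all data after the first are ignored.

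The result from which [5] derives its counterexample now follows from ours. A family has *finite thickness* if each number belongs to only finitely many of its members.

**Corollary 8** ([5, Theorem 25]) *Some uniformly recursively enumerable family of finite thickness lies outside* TxtBC.

**Proof.** Take all the sets $\{e\}\times W_e$ and $V_{e,s}$. This family includes $\mathcal C_0\cup\mathcal C_1$. A number $\langle e,x\rangle$ can belong only to $\mathbb N$, to $\{e\}\times W_e$ and, if $W_e$ is finite, to $\{e\}\times W_e^+$. □
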